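# Linear-Time Convergence of Multi-Scan MCMC Data Association on Typical Data, Away from Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-scan Markov chain Monte Carlo data association (MCMCDA) is known to converge to the Bayesian solution of the multiple-target tracking problem, but its rate has been bounded only for a single scan. This paper gives a finite-time bound for the multi-scan sampler. We assume that the data are drawn from the tracker's own model, with Poisson births, a positive false alarm rate, bounded densities and light-tailed tracks, and that the sampler uses a sufficiently wide gate of finite range. From the worst initial partition, a number of steps proportional to the expected number of measurements then gives the posterior association probabilities to any prescribed accuracy, in expectation and on average over measurements. The only exception is a density at which the Bayes risk changes abruptly. In any dimension and over any horizon, this affects an arbitrarily small fraction of densities. For planar surveillance over a fixed number of scans it never occurs. Conversely, for exact gates and reversible samplers that spread their effort evenly, an abrupt change forces slow convergence. The constants are very large, and we do not claim mixing in total variation.

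## I. Introduction

A multiple-target tracker receives unlabeled position reports from targets that appear, move and disappear, mixed with false alarms. It must decide which reports belong together. The Bayesian solution averages over all partitions of the reports into tracks and false alarms. Already for three scans, finding the best partition is an instance of multidimensional assignment, which is NP-hard in general [2]. Classical trackers therefore merge hypotheses after each scan, as in joint probabilistic data association (JPDA) [3], or prune them, as in multiple hypothesis tracking [4].

Oh, Russell and Sastry [1] proposed to sample partitions instead. They proved two results of different strength.

- For a *single scan* and known targets, a partition is a matching. The method of Jerrum and Sinclair [5] then gives a polynomial-time approximation of JPDA.
- For *multiple scans* and an unknown number of targets, their sampler converges as the number of steps tends to infinity. No rate is given.

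The multi-scan sampler is the one that targets the full Bayesian solution, and it is the one that did well in their experiments with dense targets and heavy clutter. Its states are hypergraph matchings, to which the argument of [5] does not apply. To our knowledge, later multi-scan samplers such as [6], [7] also lack a bound that is polynomial in the number of targets.

The main contribution of this paper is such a bound, for data drawn from the model. Let $n$ be the space-time volume, which is proportional to the expected number of measurements. We measure the expected error of the association probabilities, averaged over measurements, from the worst initial partition. Under the regularity and gating assumptions of Sections II and IV, there are three results.

1. In any dimension and over any horizon, $O(n)$ steps give an error controlled by the local variation of the Bayes risk as a function of the density (Theorem 1). Consequently, $n\exp(\epsilon^{-O(1)})$ steps give error $\epsilon$ for all but an $\epsilon$-fraction of densities.
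2. In the plane, over a fixed number of scans, the Bayes risk has no jumps (Theorem 2). Hence $O_\epsilon(n)$ steps suffice at *every* target density, detection probability and positive false alarm rate. No condition requires the targets to be well separated.
3. If the gate is exact and the sampler is reversible and spreads its effort evenly, a jump of the Bayes risk does slow it down (Theorem 3).

The proof does not bound the mixing time. We show that birth and death moves bring the relative entropy to the posterior down to $\kappa n$, for any fixed $\kappa>0$, in $O(n)$ steps. We then show that every distribution this close to the posterior has nearly the correct association probabilities. The second step uses two properties of tracking: the true partition is a Poisson process, and revealing a random fraction of the true tracks leaves the same problem at a lower density.

The closest earlier results concern other algorithms or weaker conclusions. El Alaoui and Montanari [8] proved that exhaustive local computation approximates posterior marginals on amenable graphs, for almost every amount of side information. Fan, Wee and Yang [9] proved local approximability for matchings of two point sets on a line. Neither addresses whether a Markov chain can be trapped. Liu et al. [10] showed that slowly mixing chains can achieve weak recovery, and asked when they achieve optimal inference.

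Several ideas are borrowed. The decay of free energy is Holley's method [11], used here in the finite-time spirit of [10]. Lemma 3 is a Poisson version of the pinning and area arguments of [8], [12], [13]. Theorem 2 adapts the rounding argument of Aizenman and Wehr [14], quantified in [15]. Theorem 3 follows the test-function idea of Li and Sokal [16].

Section II describes the model, and Section III collects facts about entropy and Markov chains. Section IV states the algorithm and the results. The proofs are in the Appendix.

## II. Multiple-Target Tracking

### A. Problem Formulation

Measurements lie in a standard Borel space with a non-atomic measure $dy$. The space is divided into *cells*, indexed by a box $\Lambda\subset\mathbb Z^D$ with $n=|\Lambda|$. The distance between two measurements is the sup-norm distance between the indices of their cells. For $T$ scans of a box in $\mathbb R^d$, there are two useful choices.

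- A cell is a unit cube in one scan. Then $D=d+1$, and our constants depend on neither $T$ nor the size of the region.
- A cell is a unit cube in all scans. Then $D=d$, and our constants depend on $T$ but not on the size of the region.

A *cluster* $\tau$ is a finite nonempty set of measurements. It is a *track* if $|\tau|\ge2$. On sets of $k$ points, put $d\tau=dy_1\cdots dy_k/k!$. The true partition $\omega^*$ is a Poisson process of clusters with intensity $w(\tau)\,d\tau$. We observe its union $Y$, and write $N=|Y|$. We assume that there are constants $M\ge 2$ and $M_p$ such that:

**(A1)** $w(\{y\})\ge 1/M$ for all $y$, and $w(\tau)\le M^{|\tau|}$ for all $\tau$.

**(A2)** For every cell $z$ and every $p\ge1$,
$$\int_{\tau\text{ meets }z}\big(e^{|\tau|/M}+(\operatorname{diam}\tau)^p\big)\,w(\tau)\,d\tau\le M_p .$$

No translation invariance is assumed. Throughout, $C$ denotes a constant that depends only on $D$, $M$ and the $M_p$, and that may change from line to line.

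The tracking model of [1] has this form. Targets are born as a Poisson process of rate $\lambda_{\rm b}$, die with probability $p_{\rm z}>0$ per scan, and are detected with probability $p_{\rm d}$. They behave independently, so their sets of reports form a Poisson process. False alarms, at rate $\lambda_{\rm f}>0$, add singletons. Evaluating $w(\tau)$ is a single-target computation, which includes a sum over the unobserved times of birth and death.

Suppose that the dynamics are the nearly constant velocity model of [1], that the initial velocity has all moments, and that the measurement noise is Gaussian with density at most $m$. Reports outside the region are discarded. Then
$$w(\{y\})\ge\lambda_{\rm f},\qquad w(\tau)\le\lambda_{\rm f}+(\lambda_{\rm b}/p_{\rm z})\,m^{|\tau|-1},$$
which gives (A1). Lifetimes are geometric, and the moments of the displacement grow polynomially with the lifetime, which gives (A2). In this model $\mathbb EN$ is of order $n$.

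### B. The Bayesian Solution

For a family $\omega$ of clusters, write $w(\omega)=\prod_{\tau\in\omega}w(\tau)$. The posterior on partitions of $Y$ is
$$\pi^*(\omega)=w(\omega)/Z(Y),\tag{1}$$
where $Z(Y)$ is the normalizing sum. The *association probabilities* are $\beta(\tau)=\pi^*(\tau\in\omega)$. For each $y\in Y$, the values $\beta(\tau)$ with $\tau\ni y$ form a probability distribution $\beta_y$. Unrestricted sums over $\tau$ run over the nonempty subsets of $Y$. In particular, $\sum_\tau\beta(\tau)\le N$.

Multiplying the birth and false alarm rates by $\theta$ replaces $w$ by $\theta w$. We call $\theta$ the *density*. Let $h(x)=x\log(1/x)$, and define the *ambiguity*
$$\mathcal A(\theta)=\frac1n\,\mathbb E_\theta\sum_{\tau\in\omega^*}\log\frac1{\beta(\tau)}=\frac1n\,\mathbb E_\theta\sum_\tau h(\beta(\tau)),\tag{2}$$
where both the data and $\beta$ refer to $\theta w$. This is the Bayes risk per cell under logarithmic loss, and it does not involve any algorithm. Lemmas 2 and 3 show that it is nondecreasing and that $\mathcal A(3)\le C$. A jump of $\mathcal A$ in the limit of large $n$ is a first-order phase transition.

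## III. Markov Chain Monte Carlo

Write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. We use the following standard facts [17]–[19].

**(F1)** $\mathrm{KL}(\nu\|\mu)\ge\int(\sqrt{d\nu}-\sqrt{d\mu})^2$ and $\mathrm{KL}(\nu\|\mu)\ge2\,\mathrm{TV}(\nu,\mu)^2$. Also, $\mathbb E_\nu F\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F$.

**(F2)** If $\mu=\bigotimes_i\mu_i$, then $\mathrm{KL}(\nu\|\mu)\le\sum_i\mathbb E_\nu\,\mathrm{KL}\big(\nu(x_i\in\cdot\mid x_j,\,j\ne i)\,\|\,\mu_i\big)$.

**(F3)** If $\mu$ is a product and each coordinate lies in at most $R$ of the sets $I_j$, then the marginals satisfy $\sum_j\mathrm{KL}(\nu_{I_j}\|\mu_{I_j})\le R\,\mathrm{KL}(\nu\|\mu)$.

**(F4)** Mecke's formula: $\mathbb E\sum_{\tau\in\omega^*}F(\tau,\omega^*\setminus\{\tau\})=\int\mathbb EF(\tau,\omega^*)\,w(\tau)\,d\tau$.

The next lemma says that a time average is nearly stationary, whether or not the chain has mixed. It is a variant of estimates in [10], [20].

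*Lemma 1:* Let $P$ be a transition matrix with a positive stationary distribution $\pi$ on a finite set. Start the chain at $x_0$, and let $\nu$ be the average of its laws at times $0,\dots,t-1$. Then $\phi=\nu/\pi$ satisfies
$$\mathcal E:=\sum_{x,x'}\pi(x)P(x,x')\big(\sqrt{\phi(x)}-\sqrt{\phi(x')}\big)^2\le\frac{2\log(1/\pi(x_0))+4}{t}.$$

*Proof:* Let $\phi_i$ be the density at time $i$. The decrease of relative entropy in step $i+1$ equals the relative entropy between the probability measures $\pi(x)P(x,x')\phi_i(x)$ and $\pi(x)P(x,x')\phi_{i+1}(x')$. These decreases sum to at most $\log(1/\pi(x_0))$. Let $\phi'$ be the average of $\phi_1,\dots,\phi_t$. By (F1) and the joint convexity of $(\sqrt a-\sqrt b)^2$,
$$\sum_{x,x'}\pi(x)P(x,x')\big(\sqrt{\phi(x)}-\sqrt{\phi'(x')}\big)^2\le t^{-1}\log(1/\pi(x_0)).$$
Moreover, $\sum\pi(\sqrt{\phi'}-\sqrt\phi)^2\le\sum\pi|\phi'-\phi|\le2/t$. Combine the two bounds using $(a+b)^2\le2a^2+2b^2$. ■

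## IV. Multi-Scan MCMCDA

### A. Multi-Scan MCMCDA Algorithm

A *gate of range* $r\ge2$ is a measurable family $\mathcal T$ of clusters that contains all singletons and whose members satisfy
$$|\tau|\le r,\qquad\operatorname{diam}\tau\le r,\qquad w(\tau)\ge e^{-r}.$$
Its *loss* is $\eta=n^{-1}\int_{\tau\notin\mathcal T}|\tau|\,w(\tau)\,d\tau$. It is *exact* if $\eta=0$.

For all large $r$ there is a gate with $\eta\le C/r$. Keep the clusters with $|\tau|+\operatorname{diam}\tau\le\sqrt r$ and $w(\tau)\ge e^{-r}$. The first condition loses at most $C/r$ by (A2). The second loses at most $e^{-r}(Cr)^{C\sqrt r}$, since (A1) and (A2) bound the measure of a cell.

For the Gaussian model with fixed $T$ and $0<p_{\rm d},p_{\rm z}<1$, the speed limit $\bar v$ of [1] already defines a gate, with $r=O(\bar v^2)$. For unbounded $T$, our gate also caps the duration of a track.

Let $\Omega$ be the set of partitions of $Y$ into members of $\mathcal T$. Let $\pi$ be $\pi^*$ conditioned on $\Omega$.

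**Algorithm 1** (multi-scan MCMCDA [1])

1. Start from any $\omega_0\in\Omega$.
2. For $i=1,\dots,n_{\rm mc}-1$, obtain $\omega_i$ from $\omega_{i-1}$ by one Metropolis–Hastings step for $\pi$.
3. Return $\hat\beta(\tau)=n_{\rm mc}^{-1}\,\#\{0\le i<n_{\rm mc}:\tau\in\omega_i\}$.

For a track $\tau\in\omega$, let $\omega^\tau$ be the partition in which $\tau$ is dissolved into singletons. Our only assumption on the transition matrix $P$ is the following.

**(A3)** $P$ has stationary distribution $\pi$. There are functions $\chi_z(Y)\ge0$ with $\mathbb E\chi_z\le Mr^2$ such that, for every track $\tau\in\omega\in\Omega$ and some cell $z$ that $\tau$ meets,
$$P(\omega,\omega^\tau)\ge n^{-1}e^{-\chi_z}.$$

*Remark 1:* The eight-move sampler of [1] satisfies (A3). Suppose that birth and death moves are selected with probabilities bounded below, and that a birth stops with a fixed probability at each stage. Suppose also that the speed and gap limits are at most $r$ and admit every track of $\mathcal T$, and that each allowed gap is proposed with probability at least $e^{-r}$.

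Let $N_z(u)$ count the measurements within distance $u$ of $z$. Let $\tau$ start in cell $z$, in a scan with $n_t$ measurements. Its death is proposed with probability at least $1/(CN)$. Its birth is proposed with probability at least $(Tn_t)^{-1}(Ce^rN_z(2r^2))^{-r}$. Finally, $\pi(\omega^\tau)/\pi(\omega)\ge M^{-2r}$. So we may take
$$\chi_z=Cr^2+\log(1+N/n)+\log(1+Tn_t/n)+r\log(1+N_z(2r^2)),$$
with $N$ in place of $n_t$ if cells span all scans. Jensen's inequality gives $\mathbb E\chi_z\le Cr^2$, and we enlarge $M$ accordingly.

### B. Analysis

We compare $\hat\beta$ with the exact, ungated posterior. The initial state may be chosen adversarially after the data are seen:
$$\mathrm{Err}=\frac1n\,\mathbb E\,\max_{\omega_0\in\Omega}\ \mathbb E\Big[\sum_{y\in Y}\mathrm{TV}(\hat\beta_y,\beta_y)\ \Big|\ Y,\omega_0\Big].$$
Note that
$$\sum_y\mathrm{TV}(\hat\beta_y,\beta_y)=\sum_\tau|\tau|\,(\beta(\tau)-\hat\beta(\tau))^+=\tfrac12\sum_\tau|\tau|\,|\beta(\tau)-\hat\beta(\tau)|.\tag{3}$$
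Thus $\mathrm{Err}$ also controls the posterior mean of any sum of bounded functions of tracks, such as the number of detected targets in an area at a given time.

*Theorem 1:* Assume (A1)–(A3), and let $0<\delta\le1/2$. If $\eta\le\delta^{8D+4}$ and $n_{\rm mc}\ge n\exp((r/\delta)^C)$, then
$$\mathrm{Err}\le C\big(\mathcal A(1+\delta)-\mathcal A(1-\delta)+\delta\big)^{1/4}.$$

*Corollary 1:* Assume (A1) and (A2), and let $0<\epsilon\le1/2$. For each $\theta\in[1,2]$, run Algorithm 1 for the model $\theta w$, with a gate of range $r$ and loss at most $\epsilon^C$, and with a sampler satisfying (A3). If $n_{\rm mc}\ge n\exp((r/\epsilon)^C)$, then $\mathrm{Err}\le\epsilon$ for all $\theta$ outside a set of Lebesgue measure at most $\epsilon$.

*Proof:* For $\delta\le1/4$, monotonicity gives
$$\int_1^2\big[\mathcal A(\theta(1+\delta))-\mathcal A(\theta(1-\delta))\big]d\theta\le4\delta\,\mathcal A(3)\le C\delta.$$
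So the integrand is at most $C\delta/\epsilon$ outside a set of measure $\epsilon$. Apply Theorem 1 to $\theta w$ with $\delta=\epsilon^5/C$. ■

*Remark 2:* We may take $r=\epsilon^{-O(1)}$, so $n\exp(\epsilon^{-O(1)})$ steps suffice. The factor multiplying $n$ depends on neither the region nor the horizon. The exceptional set may depend on both.

### C. Planar Surveillance

The case $D\le2$ covers a planar region of any size over a fixed number of scans. It also covers a road of any length over any number of scans.

*Theorem 2:* Assume (A1), (A2) and $D\le2$. For $0<\delta\le1/20$,
$$\mathcal A(1+\delta)-\mathcal A(1-\delta)\le C\,(\log\log(1/\delta))^{-1/2}.$$

Combining Theorems 1 and 2 removes the exceptional set.

*Corollary 2:* Assume (A1)–(A3) and $D\le2$. Let $0<\epsilon\le1/2$ and $\delta=\exp(-\exp(C\epsilon^{-8}))$. If $\eta\le\delta^{20}$ and $n_{\rm mc}\ge n\exp((r/\delta)^C)$, then $\mathrm{Err}\le\epsilon$.

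*Remark 3:* The online tracker of [1] runs the sampler on a sliding window, starting from its previous estimate. In the tracking model of Section II, the clusters restricted to a window again satisfy (A1) and (A2). Corollary 2 therefore applies at every scan to the posterior given that window, however poor the previous estimate was. We do not compare this posterior with the one given all past scans.

### D. A Lower Bound

Call a sampler *$k$-even* if it is reversible and, from every state, one step removes at most $k$ clusters and removes any given cluster with probability at most $k/n$. For example, choose a cell uniformly. Then propose, with equal probabilities, a uniform birth or a uniform death among the gated tracks meeting that cell. This sampler satisfies (A3), and is $k$-even with $k=(4r+1)^D$.

*Theorem 3:* Assume (A1) and (A2), an exact gate, and a $k$-even sampler for $\pi$. Let $0<\delta\le1/(4k)$ and $0<\gamma\le1$, and suppose that $\mathcal A(1)-\mathcal A(1-\delta)\ge\gamma$. Then
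$$\mathrm{Err}\ge e^{-C/\gamma}\qquad\text{whenever}\qquad n_{\rm mc}\le e^{-C/\gamma}\,\frac{n}{k^2\delta}.$$

So if a jump of fixed size sharpens as $n$ grows, no linear number of steps suffices for these samplers. We do not know whether linear-Gaussian models have such jumps when $D\ge3$.

## V. Conclusions

On data from its own model, gated multi-scan MCMCDA estimates the Bayesian association probabilities in a linear number of steps from any start, unless the Bayes risk itself jumps. In the plane over a fixed number of scans, there are no such jumps.

The guarantee is an average over measurements. Over a long horizon it does not single out the last scan. The dependence on $1/\epsilon$ is exponential in a polynomial in Corollary 1, and triply exponential in Corollary 2. The results thus settle how the number of steps scales with the size of the problem, but they do not prescribe a practical run length. Whether a polynomial dependence on $1/\epsilon$ is possible remains open.

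## VI. Appendix

### A. Preliminary Estimates

The estimates in this subsection hold uniformly for densities $\theta\in[1/2,3]$. For a set $B$ of cells, let $Y_B$ be the set of measurements in $B$, let $N_B=|Y_B|$, and let $|B|$ be the number of cells. The count in one cell is compound Poisson, with cumulants bounded by (A2). Minkowski's inequality therefore gives $\|N_B\|_p\le C_p|B|$.

*Lemma 2:* For every cell $z$ and every $p\ge1$,
$$\mathbb E\sum_{\tau\text{ meets }z}\beta(\tau)\log^p(1/\beta(\tau))\le C_p.$$

*Proof:* Put $\ell=|\tau|+\operatorname{diam}\tau$ and $q(\tau)=(2+2N_z(\ell))^{-\ell}$. At most $(1+N_z(\ell))^\ell$ subsets of $Y$ meet $z$ and have a given value of $\ell$. Hence the values $q(\tau)$ sum to at most 1 over $\tau$ meeting $z$. Now
$$\log(1/\beta)\le\log(1/q)+\log^+(q/\beta).$$
Since $(\log^+x)^p\le C_px$, the second term contributes at most $C_p$. The first contributes at most a constant times
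$$\mathbb E\sum_{\tau\in\omega^*,\ \tau\text{ meets }z}\ell^p(1+N_z(\ell))^p.$$
By (F4), this is at most $C_p\int_{\tau\text{ meets }z}\ell^{p+Dp}w\,d\tau$, which is bounded by (A2). ■

We often compare two levels of information. Let $f(\tau)$ and $g(\tau)$ be the conditional probabilities of $\tau\in\omega^*$ given less and more information. Sum over a family of candidates determined by the lesser information. Since $f$ is the conditional mean of $g$,
$$\mathbb E\sum(h(f)-h(g))=\mathbb E\sum\big(g\log(g/f)-g+f\big)\ge\mathbb E\sum(\sqrt g-\sqrt f)^2.\tag{4}$$
By Cauchy–Schwarz,
$$\mathbb E\sum|g-f|\le2\Big(\mathbb E\sum f\Big)^{1/2}\Big(\mathbb E\sum(h(f)-h(g))\Big)^{1/2}.\tag{5}$$

Starting from a corner, cut $\Lambda$ into *tiles* of side $R$. The last tiles in each direction may be shorter. A cluster is *crossing* if no tile contains it. Let $u_z$ be the distance from $z$ to the nearest cell outside its tile. At most $2Dn/R$ cells have any given finite value of $u_z$. By (A2),
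$$\int_{\tau\text{ crossing, meets }z}|\tau|\,w\,d\tau\le Cu_z^{-3},\qquad\int_{\tau\text{ crossing}}|\tau|\,w\,d\tau\le Cn/R.\tag{6}$$

For a partition $\omega$, let $\omega_\times$ be its crossing clusters. Let $\omega_B$ be its clusters contained in the tile $B$, and let $S_B$ be their union. For $\tau\subset Y_B$, define two local estimates:

- $f_B(\tau)$ is the probability that $\tau\in\omega^*$ given $Y_B$ alone.
- $g_B(\tau)$ is the probability of $\tau$ under the law (1) on the set $S_B$. It is zero unless $\tau\subset S_B$.

The families $\omega^*_\times$ and $\omega^*_B$ are all independent. So, evaluated at the true partition, $g_B(\tau)$ is also the probability of $\tau\in\omega^*$ given $Y$ and $\omega^*_\times$. Put
$$\Phi_R(\theta)=\frac1n\sum_B\mathbb E_\theta\sum_\tau h(f_B(\tau)),\qquad\Gamma_R(\theta)=\frac1n\sum_B\mathbb E_\theta\sum_\tau h(g_B(\tau)).$$

*Lemma 3:* (a) $\mathcal A$, $\Phi_R$ and $\Gamma_R$ are nondecreasing in $\theta$.

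(b) $\Gamma_R\le\Phi_R$, and $\Gamma_R\le\mathcal A\le\Phi_R+C/\sqrt R$.

(c) For $1/2\le\theta<\theta'\le2$,
$$\Phi_R(\theta)\le\Gamma_R(\theta')+\frac{C}{R(\theta'-\theta)}.$$

*Proof:* (a) The process at density $\theta'>\theta$ is the union of one at density $\theta$ and independent extra clusters. Reveal the extra clusters. Candidates that meet them now have probability 0 or 1, where $h$ vanishes. The other candidates have their probabilities at density $\theta$. Apply (4).

(b) Apply (4) to the candidates inside tiles. Crossing candidates contribute at most $C/\sqrt R$ to $\mathcal A$, by Cauchy–Schwarz, Lemma 2 and (6).

(c) Fix $B$. Give the clusters not contained in $B$ density 2, and let $V$ be the set of their measurements in $B$. Give the clusters inside $B$ density $\theta\in[1/2,2]$. Then $Y_B=V\cup S_B$.

The set $V$ has a probability density $v$ that does not depend on $\theta$. Given $Y_B$, the pair $(V,\omega^*_B)$ has probability proportional to $v(V)\prod_{\tau\in\omega^*_B}\theta w(\tau)$. Let $p_\theta(V\mid Y_B)$ be the resulting law of $V$, and put
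$$F=-\log p_\theta(V\mid Y_B),\qquad H(\theta)=\mathbb E_\theta F.$$
We may differentiate under the expectation. Indeed, $|\partial_\theta F|\le N_B/\theta$, we have $\mathbb E_\theta[F^2\mid Y_B]\le C(1+N_B^2)$ because $V$ takes at most $2^{N_B}$ values, and Poisson likelihood ratios have all moments.

The term $\partial_\theta F$ has mean zero. Differentiating the Poisson law and using (F4) gives
$$\theta H'(\theta)=\mathbb E_\theta\big[(|\omega_B^*|-\mathbb E_\theta|\omega_B^*|)F\big]=\mathbb E_\theta\sum_{\tau\in\omega^*_B}\log\frac{p_\theta(V\mid Y_B\setminus\tau)}{p_\theta(V\mid Y_B)}.$$
By the product formula, $p_\theta(\cdot\mid Y_B\setminus\tau)$ is the law of $V$ given $Y_B$ and $\tau\in\omega_B^*$. By Bayes' rule, the ratio equals $g_B(\tau)/\tilde f(\tau)$, where $\tilde f$ is the probability given $Y_B$ in this mixed model. Hence
$$\theta H'(\theta)=\mathbb E\sum(h(\tilde f)-h(g_B))\ge\mathbb E_\theta\sum(h(f_B)-h(g_B))\ge0.$$
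The first inequality follows by revealing the surplus exterior clusters, as in (a). So the integral of the last expectation over $[1/2,2]$ is at most $2H(2)$.

To bound $H(2)$, compare the law of $V$ with the law that includes each measurement of cell $z$ independently with probability $1/(2u_z^2)$. Entropy is at most cross-entropy, so (6) gives
$$H(2)\le C\sum_{z\in B}\big(u_z^{-2}+u_z^{-3}\log(2u_z^2)\big)\le C\sum_{z\in B}u_z^{-2}.$$
Summing over tiles yields $\int_{1/2}^2(\Phi_R-\Gamma_R)\,d\theta\le C/R$. Restrict this integral to $[\theta,\theta']$ and use (a). ■

### B. Proof of Theorem 1

The proof rests on two lemmas, both at density 1. For a distribution $\nu$ on partitions, write $\nu(\tau)=\nu(\tau\in\omega)$.

*Lemma 4:* For each $Y$, let $\nu$ be a distribution on partitions of $Y$, and suppose that $\mathbb E\,\mathrm{KL}(\nu\|\pi^*)\le\kappa n$. Then, for every integer $R\ge2$,
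$$\mathbb E\sum_\tau(\beta(\tau)-\nu(\tau))^+\le Cn\Big(\sqrt{\Phi_R(1)-\Gamma_R(1)}+R^{-1}+R^D\sqrt\kappa\Big).$$

*Proof:* Crossing candidates contribute at most $Cn/R$, by (6). It suffices to bound $\mathbb E\sum_B\sum_{\tau\subset Y_B}|\nu(\tau)-f_B(\tau)|$ by the right side, since that bound then also applies to $\pi^*$, with $\kappa=0$.

Let $\mathbb P$ be the Poisson law of $\omega^*$. Let $\mathbb Q$ be the law of the partition obtained by drawing $Y$ from the model and then sampling from $\nu$. The union has the same law under both, so
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E\,\mathrm{KL}(\nu\|\pi^*)\le\kappa n.$$

*Step 1: replacing $\nu$ by $g_B$.* Given $Y$ and $\omega_\times$, the law $\pi^*$ is the product of the laws (1) on the sets $S_B$. Let $\kappa_B$ be the relative entropy of $\nu(\omega_B\in\cdot\mid\omega_\times)$ with respect to the factor for $B$. The chain rule and (F3) give $\sum_B\mathbb E_{\mathbb Q}\kappa_B\le\kappa n$.

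A partition has at most $N_B$ clusters in $B$. So (F1) gives
$$\sum_{\tau\subset Y_B}|\nu(\tau\mid\omega_\times)-g_B(\tau)|\le N_B\sqrt{2\kappa_B}.$$
Since $\sum_B\mathbb EN_B^2\le CR^Dn$, these errors have total mean at most $CnR^{D/2}\sqrt\kappa$. It remains to bound $\mathbb E_{\mathbb Q}\sum_BU_B$, where
$$U_B(\omega)=\sum_{\tau\subset Y_B}|g_B(\tau)-f_B(\tau)|\le2N_B.$$
By (5), $\mathbb E_{\mathbb P}\sum_BU_B\le Cn\sqrt{\Phi_R(1)-\Gamma_R(1)}$. We now transfer this estimate to $\mathbb Q$.

*Step 2: removing large clusters.* Call a cluster *large* if it has more than $R$ points, and let $W$ count the points in large clusters. By (F1), the Poisson exponential formula and (A2),
$$\frac{\mathbb E_{\mathbb Q}W}{2M}\le\kappa n+\int_{|\tau|>R}(e^{|\tau|/2M}-1)\,w\,d\tau\le\kappa n+Cne^{-R/2M}.$$
The same bound holds under $\mathbb P$.

Let $U'_B\le2N_B$ be the value of $U_B$ after the large clusters and their points are deleted. Here we fix a version of $f_B$ whose sum never exceeds the number of points. At most $W$ tiles have $U'_B\ne U_B$. Under either law, Cauchy–Schwarz gives
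$$\mathbb E\sum_B|U_B-U_B'|\le CnR^{D/2}(\kappa+e^{-R/2M})^{1/2}\le Cn(R^D\sqrt\kappa+R^{-1}).$$

*Step 3: changing the measure.* The variable $U'_B$ depends only on the clusters that meet $B$ and are not large. Let $\mathbb Q_B$ and $\mathbb P_B$ be their laws. Classify clusters by the set of tiles they meet and by whether they are large. The classes are independent under $\mathbb P$, and each is used by at most $R$ tiles. So (F3) gives $\sum_B\mathrm{KL}(\mathbb Q_B\|\mathbb P_B)\le R\kappa n$. By Cauchy–Schwarz and (F1),
$$|\mathbb E_{\mathbb Q}U'_B-\mathbb E_{\mathbb P}U'_B|\le\big(2\mathbb E_{\mathbb Q}U_B'^2+2\mathbb E_{\mathbb P}U_B'^2\big)^{1/2}\,\mathrm{KL}(\mathbb Q_B\|\mathbb P_B)^{1/2}.$$
The first factor is at most $C|B|$. The sum over tiles is therefore at most $CnR^{(D+1)/2}\sqrt\kappa$. ■

*Lemma 5:* For each $Y$, choose any $\omega_0\in\Omega$, and let $\nu$ be the average of the laws of $\omega_0,\dots,\omega_{t-1}$. Then, for every integer $L\ge r$,
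$$\mathbb E\,\mathrm{KL}(\nu\|\pi^*)\le Cn\Big(\sqrt\eta+\frac{r^{D+2}}{\sqrt L}+\frac nt\exp(L^C)\Big).$$

*Proof:* Use tiles of side $L$. Call a cluster *good* if it is gated and not crossing, and *bad* otherwise. Let $Z^\circ(S)$ be the sum of $w(\omega)$ over partitions of $S$ into good clusters. Let $\pi^\circ_S$ be the corresponding law, which is a product over tiles.

For $\omega\in\Omega$, let $A$ be the union of $\omega_\times$. Then
$$\pi^*(\omega)=\frac{w(\omega_\times)Z^\circ(Y\setminus A)}{Z(Y)}\ \pi^\circ_{Y\setminus A}(\omega\setminus\omega_\times).$$
Apply the chain rule and discard the nonpositive term $\mathbb E_\nu\log\nu(\omega_\times)$. This gives
$$\mathrm{KL}(\nu\|\pi^*)\le\log\frac{Z(Y)}{Z^\circ(Y)}+\mathbb E_\nu\log\frac{Z^\circ(Y)}{w(\omega_\times)Z^\circ(Y\setminus A)}+\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid\omega_\times)\,\|\,\pi^\circ_{Y\setminus A}\big).\tag{7}$$

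*First term.* Let $\omega^{\rm b}$ be the family of bad clusters of the true partition, with union $A^*$. Its posterior probability is $w(\omega^{\rm b})Z^\circ(Y\setminus A^*)/Z(Y)$. By (A1),
$$w(\omega^{\rm b})\le M^{|A^*|},\qquad Z^\circ(Y\setminus A^*)\le M^{|A^*|}Z^\circ(Y).$$
So the mean of the first term is at most $2\log M\cdot\mathbb E|A^*|$ plus the conditional entropy of $\omega^{\rm b}$ given $Y$.

By (6), $\mathbb E|A^*|\le n(\eta+C/L)$. By subadditivity, the entropy is at most $\mathbb E\sum_{\tau\text{ bad}}\beta(1+\log(1/\beta))$. By Cauchy–Schwarz and Lemma 2, the total is at most $Cn\sqrt{\eta+1/L}$.

*Second term.* Let $N_y$ count the measurements within distance $r$ of $y$, including $y$. At most $N_y^r$ gated clusters contain $y$. Expanding over them and using (A1) gives
$$Z^\circ(S)\le(M^2N_y)^r\,Z^\circ(S\setminus\{y\}).\tag{8}$$
Also $w(\omega_\times)\ge e^{-r|A|}$, and $A$ lies in cells with $u_z\le r$. So the second term is at most the sum of $r(1+\log(M^2N_y))$ over all measurements in those cells. There are at most $2Drn/L$ such cells, so its mean is at most $Cr^{D+2}n/L$.

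Inequality (8) also holds for the sum over all gated partitions. The same calculation therefore gives
$$\mathbb E\log(1/\pi(\omega_0))\le Cr^{D+1}n.\tag{9}$$

*Third term.* By (F2), this is at most $\sum_B\Delta_B$. Here $\Delta_B$ is the $\nu$-average of the relative entropy between the conditional laws of $\omega_B$ under $\nu$ and under $\pi$, given all other clusters.

Let $\mu$ be one such conditional law under $\pi$. It has at most $N_B^{N_B}$ states, and their weights differ by factors of at most $(Me^r)^{N_B}$. So its least probability satisfies
$$\log(1/\mu_{\min})\le CrN_B^2.$$
In particular, $\Delta_B\le CrN_B^2$.

Put $K=L^{3D+4}$. Call $B$ *tame* if $N_B\le K$ and $\chi_z\le K$ for all $z\in B$. By Markov's inequality, $B$ fails to be tame with probability at most $CL^{D+2}/K=CL^{-2D-2}$. By Cauchy–Schwarz, the tiles that are not tame contribute at most
$$\sum_BCr|B|^2L^{-D-1}\le Crn/L$$
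in expectation.

Now let $B$ be tame, fix the other clusters, and put $\phi=\nu/\pi$. We have
$$\mathbb E_\mu\Big[\phi\log\frac\phi{\mathbb E_\mu\phi}\Big]\le4\big(\max\sqrt\phi-\min\sqrt\phi\big)^2.$$
To see this, normalize so that $\mathbb E_\mu\phi=1$, and bound the left side by $\mathbb E_\mu[(\sqrt\phi-1)^2(\sqrt\phi+1)^2]$.

Every state reaches the all-singleton state of $B$ by at most $K$ deaths. So the right side is at most
$$\frac{16K^2}{\mu_{\min}}\sum_\omega\mu(\omega)\sum_{\text{tracks }\tau\in\omega_B}\big(\sqrt{\phi(\omega)}-\sqrt{\phi(\omega^\tau)}\big)^2.$$
By (A3), $1\le ne^KP(\omega,\omega^\tau)$ in every term. Average over the other clusters under $\pi$, and sum over tame tiles. Each transition appears at most once, so
$$\sum_{B\text{ tame}}\Delta_B\le n\exp(L^C)\,\mathcal E.$$
Lemma 1 and (9) give $\mathbb E\,\mathcal E\le Cr^{D+1}n/t$. Adding the three terms of (7) proves the lemma. ■

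We now prove Theorem 1. Put
$$\Delta=\mathcal A(1+\delta)-\mathcal A(1-\delta)+\delta,\qquad R=\lceil\delta^{-2}\rceil.$$
Apply Lemma 3(c) to the pairs $(1,1+\delta)$ and $(1-\delta,1)$, and then apply Lemma 3(b). This gives $\Phi_R(1)-\Gamma_R(1)\le C\Delta$.

Choose
$$L=\lceil(r/\delta)^{8D+4}\rceil,\qquad t=\lceil n\exp(L^C)\,\delta^{-4D-2}\rceil.$$
Lemma 5 then holds with $\kappa\le C\delta^{4D+2}$. Let $b(Y)$ be the maximum of $\sum_\tau(\beta(\tau)-\nu(\tau))^+$ over initial states. Lemma 4, applied to a maximizing state, gives $\mathbb Eb(Y)\le Cn\sqrt\Delta$.

It remains to pass from the law $\nu$ to a single run. Fix $Y$ and $\omega_0$. Divide the run into $J=\lfloor n_{\rm mc}/t\rfloor$ blocks of length $t$ and a remainder. The hypothesis on $n_{\rm mc}$ ensures that $J\ge e^{4/\delta}$. Ignoring the remainder changes $\sum(\beta-\hat\beta)^+$ by at most $N/J$.

Write the average over each block as its conditional mean, given the run up to the first state of that block, plus a martingale difference. By the Markov property and convexity, the average of the conditional means has one-sided error at most $b(Y)$. For each $\tau$, the average of the martingale differences has variance at most $1/J$.

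Put $u=e^{-1/\delta}$. At most $N/u$ candidates have $\beta\ge u$. The others have total mass at most $\delta\sum h(\beta)$. Therefore
$$\mathbb E\Big[\sum_\tau(\beta-\hat\beta)^+\,\Big|\,Y,\omega_0\Big]\le b(Y)+\frac NJ+\frac N{u\sqrt J}+\delta\sum_\tau h(\beta).$$
The right side does not depend on $\omega_0$, and its mean is at most $Cn\sqrt\Delta$. Finally, (3) and Cauchy–Schwarz give
$$\sum_y\mathrm{TV}(\hat\beta_y,\beta_y)\le\Big(\sum_\tau|\tau|^2\beta\Big)^{1/2}\Big(\sum_\tau(\beta-\hat\beta)^+\Big)^{1/2}.$$
Since $\mathbb E\sum|\tau|^2\beta\le Cn$ by (A2), we obtain $\mathrm{Err}\le C\Delta^{1/4}$. ■

### C. Proof of Theorem 2

In two dimensions, a change of density of order $1/L$ has a bounded likelihood-ratio cost in a tile of side $L$. We combine this fact with Lemma 3(c).

Fix $\theta\in[1/2,1]$ and $a\ge2$. Let $k=\lceil e^{C_1a^2}\rceil$, where $C_1$ is a large constant. Unmarked expectations are at density $\theta$.

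*Step 1: choosing a scale.* Consider nested tilings of sides $R$ and $L=kR$. Call a candidate *inner* if it lies in a small tile, and *intermediate* if it lies in a large tile but in no small one. Let $g$ and $g'$ denote the estimates $g_B$ for the large and the small tiles. The second uses more information, so (4) gives
$$n(\Gamma_L(\theta)-\Gamma_R(\theta))=\mathbb E\sum_{\rm inner}g'\log(g'/g)+\mathbb E\sum_{\rm intermediate}h(g),\tag{10}$$
and both terms are nonnegative. Since $0\le\Gamma_R\le C$, some $R\in\{k,k^2,\dots,k^k\}$ makes (10) at most $Cn/k$. Fix this $R$, and put $\theta'=\theta+2a/L\le2$.

*Step 2: a score that is nearly additive.* For a tile $B$ of either size, compute $g_B$ at density $\theta$ and define
$$\mathcal L_B=\sum_{\tau\in\omega_B^*}\big(\log(1/g_B(\tau))-1\big)+\sum_\tau g_B(\tau).$$
This is a function of $\omega_B^*$. Its mean at density $\theta$ is the contribution of $B$ to $n\Gamma(\theta)$. Its mean at density $\theta'$ is at least the contribution of $B$ to $n\Gamma(\theta')$, because $x\log(x/g)-x+g\ge0$.

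By Hölder's inequality,
$$\mathcal L_B^2\le2N_B^2+2N_B^{3/2}\Big(\sum_{\tau\in\omega_B^*}\log^4(1/g_B)\Big)^{1/2}.$$
Lemma 2, applied to the model restricted to $B$, then gives $\mathbb E\mathcal L_B^2\le C|B|^2$.

For a large tile, write $\mathcal L_B=\sum_{B'\subset B}\mathcal L_{B'}+X_B$, where $B'$ runs over its small tiles. Then $\mathbb EX_B^2\le C|B|^2$. Since $g'|\log(g'/g)|\le g'\log(g'/g)+2|g-g'|$,
$$\sum_B\mathbb E|X_B|\le\mathbb E\sum_{\rm inner}\big(g'\log(g'/g)+3|g-g'|\big)+\mathbb E\sum_{\rm intermediate}(h(g)+2g)\le\frac{Cn}{\sqrt k}.$$
The last inequality uses (5), (6) and (10).

*Step 3: changing the density.* Let $\rho_B$ be the likelihood ratio of $\omega_B^*$ between densities $\theta'$ and $\theta$. Put $x=\theta'/\theta-1\le4a/L$. Then
$$\mathbb E\rho_B^p=\exp\big(\mathbb E|\omega_B^*|\,((1+x)^p-1-px)\big).$$
Because $D\le2$, we have $|B|\le L^2$. Hence
$$\mathbb E(\rho_B-1)^2\le e^{Ca^2}|B|/L^2,\qquad\mathbb E|\rho_B-1|^3\le e^{Ca^2}.$$
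The variables $\mathcal L_{B'}$ are independent, and their sum has variance at most $C|B|R^2$. By Cauchy–Schwarz for this sum, and Hölder's inequality for $X_B$,
$$\mathbb E[(\rho_B-1)\mathcal L_B]\le e^{Ca^2}\Big(\frac{|B|}k+(\mathbb E|X_B|)^{1/3}|B|^{2/3}\Big).$$
Sum over the large tiles and use Hölder's inequality again. If $C_1$ is large enough,
$$\Gamma_L(\theta')-\Gamma_L(\theta)\le e^{Ca^2}k^{-1/6}\le1/a.$$

*Step 4: conclusion.* By Lemma 3 and $L\ge a^2$,
$$\mathcal A(\theta+a/L)\le\Phi_L(\theta+a/L)+C/a\le\Gamma_L(\theta')+C/a\le\mathcal A(\theta)+C/a.$$
Moreover, $L\le k^{k+1}\le\exp(\exp(Ca^2))$.

Take $\theta=1-\delta$, and let $a$ be a small constant multiple of $\sqrt{\log\log(1/\delta)}$, so that $2\delta\le1/L$. Monotonicity of $\mathcal A$ gives the theorem. If $\delta$ is too large for $a\ge2$, the theorem follows from $\mathcal A\le C$. ■

### D. Proof of Theorem 3

The gate is exact, so $\pi=\pi^*$ almost surely. Start the chain from $\omega_0\sim\pi$. The maximum in $\mathrm{Err}$ is at least this average. Norms and inner products below are Euclidean, on vectors indexed by $\tau$.

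Let $A$ contain each cluster of $\omega_0$ independently with probability $\alpha\in[\delta,2\delta]$. Let $\beta^A$ be the vector of association probabilities given $Y$ and $A$. It equals 1 on $A$, and on the remaining measurements it is the posterior at density $1-\alpha$. Hence
$$\mathbb E\sum(h(\beta)-h(\beta^A))=n(\mathcal A(1)-\mathcal A(1-\alpha))\ge\gamma n.$$
Put $\sigma=\mathbb E\|\beta^A-\beta\|^2$, and let $0<u<1$. Candidates with $\beta<u$ contribute at most $Cn/\log(1/u)$ to the left side, by Lemma 2. The others contribute at most $\sigma/u$, by (4) and $\log x\le x-1$. Choosing $u=e^{-2C/\gamma}$ gives, after enlarging $C$,
$$\sigma\ge e^{-C/\gamma}n.\tag{11}$$

Next we choose $\alpha$. Couple the sets $A$ by giving the clusters independent uniform marks. Given $Y$, the vector $\beta^A$ is a bounded martingale in $\alpha$. It is smooth except when a cluster is revealed, so its quadratic variation is the sum of its squared jumps. Therefore
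$$\int_\delta^{2\delta}I(\alpha)\,d\alpha\le\mathbb EN,\qquad I(\alpha)=\mathbb E\sum_{\tau\in\omega_0}\|\beta^{A\cup\{\tau\}}-\beta^{A\setminus\{\tau\}}\|^2.$$
Fix $\alpha$ with $I(\alpha)\le Cn/\delta$.

For a subfamily $\omega$ of a partition, let $G(\omega)$ be the mean of $\beta^A-\beta$ when $A$ is an $\alpha$-sample of $\omega$. Write $\mathbf 1_\omega$ for the indicator vector of $\omega$. Then
$$\mathbb E\langle\mathbf 1_{\omega_0}-\beta,\,G(\omega_0)\rangle=\sigma,\qquad\mathbb E\|G(\omega_0)\|^2\le\sigma.$$

We show that $G$ changes slowly. Remove the at most $k$ clusters of $\omega_0\setminus\omega_1$ one at a time. Removing $\tau$ changes $G$ by $\alpha$ times the mean of $\beta^{A\cup\{\tau\}}-\beta^{A\setminus\{\tau\}}$, conditioned on $A$ missing the clusters already removed. That event has probability at least $1-k\alpha\ge1/2$. Each $\tau$ is removed with probability at most $k/n$. So Jensen's inequality and Cauchy–Schwarz give
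$$\mathbb E\|G(\omega_0)-G(\omega_0\cap\omega_1)\|^2\le2k\alpha^2\,\frac kn\,I(\alpha)\le Ck^2\delta.$$
By reversibility, the same bound holds with $\omega_0$ and $\omega_1$ exchanged. Hence $\mathbb E\|G(\omega_1)-G(\omega_0)\|^2\le Ck^2\delta$. Every eigenvalue $\lambda$ of $P$ satisfies $1-\lambda^i\le i(1-\lambda)$, so
$$\mathbb E\|G(\omega_i)-G(\omega_0)\|^2\le Ck^2\delta\,i.$$

By stationarity and $\mathbb E\|\mathbf 1_{\omega_i}-\beta\|^2\le Cn$,
$$\mathbb E\langle\hat\beta-\beta,\,G(\omega_0)\rangle\ge\sigma-\sqrt{Cn\,k^2\delta\,n_{\rm mc}}\ge\sigma/2.$$
The last inequality follows from (11) and the hypothesis on $n_{\rm mc}$. Cauchy–Schwarz now gives $\mathbb E\|\hat\beta-\beta\|^2\ge\sigma/4$. By (3), $\mathrm{Err}\ge\sigma/(8n)$, and (11) completes the proof. ■
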